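\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate,amssymb,amsmath,amsthm,hyperref}
\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[Large deviation inequalities for multicolor urns]
{A sharp threshold for large deviation inequalities in the multicolor nonlinear unbalanced urn model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear unbalanced urn model with $d\ge2$ colors, a non-decreasing differentiable skewing function $f$ and a non-negative irreducible replacement matrix $H$. We attach to $f$ an explicit number $\kappa_d(f)$, which is at most $1$ when $f$ is concave. If $\kappa_d(f)\tau(H)\le1$, where $\tau(H)$ is Birkhoff's contraction coefficient, then the equilibrium is unique and the proportions satisfy an exponential large deviation inequality. For every $f$ and $d$, no larger bound on $\tau(H)$ suffices. For two colors we also remove the monotonicity assumption on the drift from a theorem of Shi, Yu and Miao. If moreover $f$ is twice differentiable, the equilibrium is linearly stable and $H$ has rank at least two, we determine the exponent for small deviations up to a constant factor. For positive $H$ with $\kappa_d(f)\tau(H)<1$, we give an exponent which does not depend on $d$, provided that the entries of $H$ and the initial counts are at most a fixed multiple of the smallest entry of $H$.
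\end{abstract}

\maketitle

\section{Introduction}

Urn processes are among the simplest random systems in which the past reinforces the future, and they serve as models in clinical trials, economics and the analysis of algorithms. The subject goes back to Eggenberger and P\'olya \cite{EP} and Friedman \cite{Fr}; see Mahmoud \cite{Ma} and Pemantle \cite{Pe} for surveys. In the classical models a ball is drawn uniformly, and its color selects the column of a replacement matrix $H$ which is added to the urn. The urn is called balanced if all columns have the same sum. For irreducible $H$, Athreya and Karlin \cite{AK} and Janson \cite{Ja} showed that the proportions converge to the Perron eigenvector. They also showed that the fluctuations change their nature when the real part of the second eigenvalue passes half of the first.

Hill, Lane and Sudderth \cite{HLS} allowed the drawing probability of a two-color urn to be a nonlinear function of the proportion. Laruelle and Pag\`es \cite{LP} studied balanced urns with $d$ colors, in which a color of proportion $t$ is drawn with probability proportional to $f(t)$. For concave $f$ they proved that the equilibrium is unique if $d=2$, or if $H$ is irreducible and bi-stochastic and $f$ is strictly concave. They left uniqueness open for other matrices, even for strictly concave $f$ (see the remark after Proposition 2.3 in the arXiv version of \cite{LP}). Idriss \cite{Id} proved a strong law and a central limit theorem for the unbalanced model with two colors. For that model, Shi, Yu and Miao \cite[Theorem 2.1]{SYM} showed that the proportion $Z_n$ of the first color satisfies
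\begin{equation}\label{sym}
\pp\big(|Z_{n+1}-y^*|>\eps\big)\le 2e^{-an}\quad\text{for all large } n,
\end{equation}
with an unspecified $a=a(\eps)>0$. They assumed that $f$ is concave or $\det H\le0$, and also that the drift of $Z_n$ is non-increasing on $[0,1]$. The last assumption fails even for some linear urns.

Other large deviation results concern either scalar states or linear drawing rules. Franchini \cite{F1,F2} proved large deviation principles for balanced two-color urns with a general urn function, and showed that the rate vanishes exactly between the smallest and the largest equilibrium. Budhiraja and Waterbury \cite{BW} and Budhiraja, Waterbury and Zoubouloglou \cite{BWZ} obtained large deviation principles with several colors, for affine dependence on the frequencies. For balanced linear urns, Dasgupta \cite{Da} gave Azuma--Hoeffding bounds, and Neri and Pinto \cite{NP} gave time-uniform bounds of order $1/(n\eps^2)$ under a spectral condition.

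In this paper we prove \eqref{sym}, uniformly in time, for any number of colors, any irreducible $H$ and any concave skewing function $f$. No balance and no monotonicity of the drift are needed. In particular, this settles the uniqueness question of \cite{LP}. The concave case is part of a criterion $\kappa_d(f)\tau(H)\le1$, which also covers convex $f$, and whose threshold is sharp for each $f$ and each $d$. Under a smoothness and a stability assumption, and for $H$ of rank at least two, we then find the order of the best constant $a(\eps)$ as $\eps\to0$. Below the threshold we obtain an exponent independent of $d$, when the entries of $H$ are comparable and the initial counts are not much larger.

The main tool is Hilbert's projective metric. Its use for positive matrices is due to Birkhoff \cite{Bi}, and its use for homogeneous and concave maps to Bushell \cite{Bu} and Krause \cite{Kr}. We identify the Lipschitz constant of the drawing rule in this metric, and combine it with a compactness form of the ODE method of stochastic approximation (see Bena\"im \cite{Be}). The lower bounds rest on the usual change of measure. Section 2 describes the model and states the results. Section 3 contains the lemmas and the proofs.

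\section{Main results}

\subsection{Nonlinear unbalanced urn model}
Fix $d\ge2$. For $x\in\rr^d$ write
$$
w(x)=\sum_i x_i,\qquad \|x\|=\max_i|x_i|,\qquad \osc(x)=\max_ix_i-\min_ix_i .
$$
Let $e_1,\dots,e_d$ be the unit vectors, let $\cS=\{y\in\rr_+^d:w(y)=1\}$, and let $\cS^\circ$ be the set of points of $\cS$ with positive coordinates. Given a skewing function $f$, put
$$
p_i(x)=\frac{f(x_i/w(x))}{\sum_{j}f(x_j/w(x))},\qquad x\in\rr^d_+\setminus\{0\}.
$$
The urn starts from a fixed $Y_0\in(0,\infty)^d$ and evolves by
\begin{equation}\label{model}
Y_{n+1}=Y_n+HX_{n+1},\qquad \pp(X_{n+1}=e_i\mid\FF_n)=p_i(Y_n),
\end{equation}
where $\FF_n=\sigma(X_1,\dots,X_n)$. Thus a draw of color $j$ adds $H^{ij}$ balls of color $i$. The column sums $H_j=\sum_iH^{ij}$ may differ. We write $T_n=w(Y_n)$ for the total and $Z_n=Y_n/T_n\in\cS$ for the vector of proportions. Set
$$
F(x)=Hp(x),\qquad \Delta M_{n+1}=X_{n+1}-p(Y_n),\qquad M_n=\sum_{k=1}^n\Delta M_k .
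$$
Then $(M_n)$ is a martingale with $\|\Delta M_n\|\le1$, and
\begin{equation}\label{dec}
Y_{n+1}=Y_n+F(Y_n)+H\Delta M_{n+1}.
\end{equation}
The drift of the proportions is
$$
h(y)=F(y)-w(F(y))\,y,\qquad y\in\cS,
$$
and its zeros are called equilibria. For $d=2$, the first coordinate of $h(t,1-t)$ is the function denoted by $h(t)$ in \cite{SYM}.

\subsection{Assumptions and some known results}
We assume the following throughout.
\begin{enumerate}[($C_1$)]
\item The function $f:[0,1]\to\rr_+$ is continuous, non-decreasing, positive on $(0,1]$ and differentiable on $(0,1)$.
\item The matrix $H$ is non-negative and irreducible.
\end{enumerate}
For $d=2$, irreducibility means $H^{12},H^{21}>0$, so both conditions follow from those of \cite{SYM}. The map $F$ is continuous on $\rr^d_+\setminus\{0\}$ and homogeneous of degree zero, and
$$
0<H_{\min}:=\min_jH_j\le w(F(x))\le\max_jH_j .
$$

Brouwer's theorem, applied to $F/w(F)$ on $\cS$, shows that an equilibrium exists (compare \cite[Proposition 2.2]{LP}). If $y$ is an equilibrium, $y_j>0$ and $H^{ij}>0$, then $y_i>0$. Hence every equilibrium belongs to $\cS^\circ$.

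Hilbert's projective metric on $(0,\infty)^d$ is
$$
\rho(x,y)=\log\max_{i,j}\frac{x_iy_j}{x_jy_i}.
$$
If all entries of $H$ are positive, Birkhoff's coefficient is
$$
\tau(H)=\frac{\sqrt{\Lambda}-1}{\sqrt{\Lambda}+1},\qquad \Lambda=\max_{i,j,k,l}\frac{H^{ik}H^{jl}}{H^{il}H^{jk}} .
$$
Otherwise $\tau(H)=1$. We use two classical results.

\begin{prop}[{Birkhoff \cite{Bi}; see \cite[Section 3.4]{Se}}]\label{birk}
For all $x,y\in(0,\infty)^d$ we have $\rho(Hx,Hy)\le\tau(H)\rho(x,y)$.
\end{prop}

\begin{prop}[Azuma \cite{Az}, Hoeffding \cite{Ho}]\label{azuma}
If a real martingale $(N_k)$ satisfies $N_0=0$ and $|N_k-N_{k-1}|\le b_k$ for constants $b_k$, then for $t>0$,
$$
\pp\Big(\max_{k\le n}|N_k|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_{k\le n}b_k^2}\Big).
$$
\end{prop}

Finally, let $\alpha(t)=tf'(t)/f(t)\ge0$ be the elasticity of $f$, and define
\begin{equation}\label{kappa}
\kappa=\kappa_d(f)=\sup\big\{(1-y_i)\alpha(y_i)+y_i\,\alpha(y_j):\ y\in\cS^\circ,\ i\ne j\big\}.
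\end{equation}
Clearly $\kappa\le\sup\alpha$. If $f$ is concave, then $tf'(t)\le f(t)-f(0)$, so $\kappa\le1$. If $f(t)=t^\beta$ with $\beta>0$, then $\kappa=\beta$. An upper bound on $\kappa\tau(H)$ is always understood to include $\kappa<\infty$.

\subsection{Main results}
We begin with the large deviation inequality.

\begin{thm}\label{main}
Assume $(C_1)$, $(C_2)$ and one of the following conditions:
\begin{enumerate}[\rm(i)]
\item $\kappa_d(f)\,\tau(H)\le1$, which holds for every $H$ if $f$ is concave;
\item $d=2$ and $h$ has only one zero.
\end{enumerate}
Then there is exactly one equilibrium $y^*$. For every $\eps>0$ there are $a,C>0$ such that
\begin{equation}\label{ldi}
\pp\Big(\sup_{k\ge n}\|Z_k-y^*\|>\eps\Big)\le Ce^{-an}\qquad\text{for all } n\ge1 .
\end{equation}
\end{thm}

\begin{rem}\rm
Theorem \ref{main} contains \cite[Theorem 2.1]{SYM}, without its assumption that $h$ is non-increasing. Concave $f$ falls under (i). If $d=2$ and $H^{11}/H_1\le H^{12}/H_2$, then $F_1(y)/w(F(y))$ is non-increasing in $y_1$, so (ii) holds. Case (ii) is the unbalanced counterpart of Franchini's description of the zeros of the rate function \cite[Corollary 5]{F1}, and the main point of the theorem is (i). For concave $f$, the differentiability in $(C_1)$ can be dropped; see Remark \ref{nondiff}.
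\end{rem}

The next result shows that (ii) is necessary when $d=2$, and that the threshold in (i) cannot be improved for any $f$.

\begin{thm}\label{sharp}
Assume $(C_1)$.
\begin{enumerate}[$(1)$]
\item Under $(C_2)$, every equilibrium $y$ and every $\eps>0$ satisfy
$$
\lim_{n\to\infty}\frac1n\log\pp\big(\|Z_n-y\|\le\eps\big)=0 .
$$
So if there are two equilibria, then for every $y^*\in\cS$ and all small $\eps$, the probability $\pp(\|Z_n-y^*\|>\eps)$ does not decay exponentially.
\item Let $0<\tau_1\le1$ and $\kappa_d(f)\tau_1>1$. Then there is an unbalanced matrix $H$ with positive integer entries and $\tau(H)<\tau_1$ for which there are at least three equilibria.
\end{enumerate}
Consequently, for $0<\tau_1\le1$, the inequality \eqref{ldi} holds for all $H$ satisfying $(C_2)$ and $\tau(H)\le\tau_1$ if and only if $\kappa_d(f)\tau_1\le1$.
\end{thm}

We turn to the dependence on $\eps$. In the setting of Theorem \ref{main}, let $\lambda=w(F(y^*))$, so that $F(y^*)=\lambda y^*$. Let $B$ be the Jacobian matrix of $F$ at $\lambda y^*$. Homogeneity gives $By^*=0$. Let $\sigma\ge0$ be the largest real part of an eigenvalue of $B$, and let $\nu+1$ be the size of the largest Jordan block among the eigenvalues with real part $\sigma$. The equilibrium is linearly stable if $\sigma<1$, and in that case we put
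$$
\psi(\eps)=
\begin{cases}
\eps^2, & \sigma<1/2,\\[2pt]
\eps^2\big/\log^{2\nu+1}(1/\eps), & \sigma=1/2,\\[2pt]
\big(\eps\big/\log^{\nu}(1/\eps)\big)^{1/(1-\sigma)}, & \sigma>1/2.
\end{cases}
$$

\begin{thm}\label{order}
Under the assumptions of Theorem \ref{main}, we have $\sigma<1$ whenever $\kappa\tau(H)<1$ or $\kappa\le1$.

Suppose that $\sigma<1$ and that $f$ is twice differentiable at $y^*_1,\dots,y^*_d$. Then there are $c,C,\eps_0>0$, depending only on $f$, $H$ and $Y_0$, such that for all $n\ge1$ and $0<\eps\le\eps_0$,
\begin{equation}\label{up}
\pp\Big(\sup_{k\ge n}\|Z_k-y^*\|>\eps\Big)\le Ce^{-cn\psi(\eps)} .
\end{equation}
If in addition $H$ has rank at least two and $n\psi(\eps)\ge C$, then
\begin{equation}\label{low}
\pp\big(\|Z_n-y^*\|>\eps\big)\ge e^{-Cn\psi(\eps)} .
\end{equation}
\end{thm}

The rank condition cannot be omitted, since $\|Z_n-y^*\|=O(1/n)$ surely when $H$ has rank one. Our last result for the urn controls the relative error of all colors at once. It needs no second derivative.

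\begin{thm}\label{free}
Assume $(C_1)$. Let $K\ge1$ and $\theta\in(0,1)$, $\theta\ne1/2$. Suppose that $H$ is positive, that all $H^{ij}$ and $Y_0^i$ are at most $K\min_{k,l}H^{kl}$, and that $\kappa_d(f)\tau(H)\le\theta$. Then there are $c,C>0$, depending only on $K$ and $\theta$, such that for all $n\ge1$ and $0<\eps\le1$,
$$
\pp\Big(\sup_{k\ge n}\max_i\Big|\frac{Z_k^i}{y_i^*}-1\Big|>\eps\Big)\le Cd\exp\Big(-cn\,\eps^{\max\{2,\,1/(1-\theta)\}}\Big).
$$
\end{thm}

\begin{rem}\rm
The power of $\eps$ in Theorem \ref{free} is optimal. Take $d=2$, $f(t)=t$, $H^{11}=H^{22}=1+\theta$ and $H^{12}=H^{21}=1-\theta$. Then $\kappa\tau(H)=\sigma=\theta$ and $\nu=0$, and \eqref{low} applies.
\end{rem}

\begin{rem}\rm
For the linear rule $f(t)=t$, Theorems \ref{main} and \ref{order} apply to every irreducible $H$. The eigenvalues of $B$ are $0$ and the remaining eigenvalues of $H$ divided by the Perron root. For
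$$
H=\begin{pmatrix}11&1\\4&8\end{pmatrix}
$$
the drift has derivative $1$ at $t=0$, so \cite[Theorem 2.1]{SYM} does not apply. The eigenvalues of $H$ are $12$ and $7$. Hence $-\log\pp(\|Z_n-y^*\|>\eps)$ is of order $n\eps^{12/5}$, as soon as $\eps$ is small and $n\eps^{12/5}$ is large.
\end{rem}

\begin{rem}\rm
For the convex rule $f(t)=t^2$, condition (i) says that $H$ is positive and
$$
H^{ik}H^{jl}\le9H^{il}H^{jk}\qquad\text{for all } i,j,k,l .
$$
By Theorem \ref{sharp}, the constant $9$ is the best possible for every $d$. In \cite{SYM} this rule is covered only for $d=2$ and $\det H\le0$.

The weights in \eqref{kappa} matter. For $f(t)=\sqrt t\,e^{t-1}$ we have $\alpha(t)=1/2+t$, which exceeds $1$ on $(1/2,1)$. Still $\kappa\le1/2+\sup_t2t(1-t)=1$, so \eqref{ldi} holds for every irreducible $H$.
\end{rem}

\subsection{Stochastic approximation algorithm}
The proof of Theorem \ref{main} uses very little about the noise in \eqref{dec}. Let $(Y_n)$ now be any adapted process in $\rr^d_+\setminus\{0\}$, with $Y_0$ fixed and
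\begin{equation}\label{sa}
Y_{n+1}=Y_n+F(Y_n)+U_{n+1}.
\end{equation}
As before, put $Z_n=Y_n/w(Y_n)$.

\begin{thm}\label{sathm}
Let $f$ and $H$ satisfy the assumptions of Theorem \ref{main}, and let $(Y_n)$ satisfy \eqref{sa}.
\begin{enumerate}[$(1)$]
\item On the event that $n^{-1}\sum_{k\le n}U_k\to0$, we have $Y_n/n\to\lambda y^*$ and $Z_n\to y^*$.
\item If $\|U_n\|\le K_u$ and $\|\ee(U_{n+1}\mid\FF_n)\|\le\delta_n$ a.s., for constants $K_u$ and $\delta_n\to0$, then \eqref{ldi} holds.
\end{enumerate}
\end{thm}

\begin{rem}\rm
As in \cite{LP}, one may replace $H$ in \eqref{model} by random non-negative matrices $D_{n+1}$ which are conditionally independent of $X_{n+1}$ given $\FF_n$. Suppose that almost surely their conditional means tend to $H$ and their conditional second moments stay bounded. Then the strong law for martingales and part (1) give $Z_n\to y^*$ a.s.
\end{rem}

\section{Proofs of main results}

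The letters $c$ and $C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such constants. We first prove six lemmas.

\begin{lem}\label{L1}
Let $\kappa<\infty$. Define $v,q\in\rr^d$ in either of the following ways:
\begin{enumerate}[\rm(a)]
\item $v$ is arbitrary and $q_k=\alpha(z_k)(v_k-\langle z,v\rangle)$ for some $z\in\cS^\circ$;
\item $v_k=\log(x_k/y_k)$ and $q_k=\log(p_k(x)/p_k(y))$ for some $x,y\in(0,\infty)^d$.
\end{enumerate}
Then $q_k-q_l\le\kappa\osc(v)$ for all $k,l$. If equality holds and the right side is positive, then $v_k=\max_iv_i$. In particular,
\begin{equation}\label{contr}
\rho(F(x),F(y))\le\tau(H)\rho(p(x),p(y))\le\kappa\tau(H)\rho(x,y).
\end{equation}
\end{lem}

\begin{proof}
We may assume $k\neq l$. In case (a), write $\alpha_i=\alpha(z_i)$. Then $q_k-q_l=\sum_ic_iv_i$, where
$$
c_k=(1-z_k)\alpha_k+z_k\alpha_l,\qquad c_l=-(1-z_l)\alpha_l-z_l\alpha_k,
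$$
and $c_i=(\alpha_l-\alpha_k)z_i$ for $i\ne k,l$. These coefficients sum to zero. If $\alpha_k\ge\alpha_l$, only $c_k$ can be positive. Otherwise only $c_l$ is negative. In both cases $\sum_ic_i^+=\sum_ic_i^-\le\kappa$ by \eqref{kappa}, and so
$$
\sum_ic_iv_i\le\sum_ic_i^+\max_jv_j-\sum_ic_i^-\min_jv_j\le\kappa\osc(v).
$$
If the left side is positive, then $\alpha_k+\alpha_l>0$, so $c_k>0$. Equality then forces $v_k=\max_jv_j$.

In case (b), let $z(s)\in\cS^\circ$ be proportional to $(y_ie^{sv_i})_i$. Then $(\log z_i)'=v_i-\langle z,v\rangle$, and $q_k-q_l$ is the increment of $\log\big(f(z_k(s))/f(z_l(s))\big)$ over $[0,1]$. By the mean value theorem, it equals the difference in case (a) for some $z=z(s)$. Proposition \ref{birk} now gives \eqref{contr}.
\end{proof}

\begin{rem}\label{nondiff}\rm
If $f$ is concave but not differentiable, case (b) still holds with $1$ in place of $\kappa$. Indeed, take $x\ne y$ in $\cS^\circ$, so that $\min v<0<\max v$. Since $f$ is non-decreasing and $f(t)/t$ is non-increasing, $\log(f(x_k)/f(y_k))$ lies between $0$ and $v_k$. Hence $q_k-q_l\le v_k^++v_l^-\le\osc(v)$, and equality forces $v_k=\max v$. The proofs of Theorems \ref{main} and \ref{sathm} under (i) use differentiability only through (b).
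\end{rem}

In the next three lemmas the assumptions of Theorem \ref{main} are in force. We fix an equilibrium $y^*$, put $\lambda=w(F(y^*))$, and introduce the irreducible stochastic matrix
$$
P_{ik}=\frac{H^{ik}p_k(y^*)}{\lambda y_i^*}.
$$

\begin{lem}\label{L2}
Let $x\in(0,\infty)^d$ with $\rho(x,y^*)>0$. Then there are $i$ maximizing and $j$ minimizing $k\mapsto x_k/y_k^*$ such that
$$
\frac{F_i(x)}{x_i}<\frac{F_j(x)}{x_j}.
$$
In particular, $y^*$ is the only equilibrium.
\end{lem}

\begin{proof}
Under (ii), note that $h_1(0,1)>0>h_1(1,0)$, so $h_1(y)$ has the sign of $y_1^*-y_1$. The claim follows from $h_1(y)=y_2F_1(y)-y_1F_2(y)$.

Under (i), let $r=\rho(x,y^*)$, and take $v,q$ as in Lemma \ref{L1}(b) with $y=y^*$. Then $F_i(x)=\lambda y^*_i\sum_kP_{ik}e^{q_k}$. If the claim fails, then for every maximizer $i$ and every minimizer $j$ of $v$,
\begin{equation}\label{fail}
\sum_kP_{ik}e^{q_k}\ge e^r\sum_lP_{jl}e^{q_l}.
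\end{equation}
Thus $\rho(F(x),y^*)\ge r$, and \eqref{contr} forces $\kappa\tau(H)=1$.

Suppose first that $\tau(H)<1$, so that $H$ is positive. The function
$$
\chi(s)=\log\frac{\sum_kP_{ik}e^{sq_k}}{\sum_kP_{jk}e^{sq_k}},\qquad s\in\rr,
$$
is then bounded and real analytic. By Proposition \ref{birk}, it is Lipschitz with constant $\tau(H)\osc(q)\le r$. By \eqref{fail}, $\chi(1)-\chi(0)\ge r$. Hence $\chi$ is affine with slope $r$ on $[0,1]$, and so on $\rr$. This contradicts boundedness.

Suppose next that $\tau(H)=\kappa=1$. We can write \eqref{fail} as
$$
\sum_{k,l}P_{ik}P_{jl}\big(e^{q_k}-e^{r+q_l}\big)\ge0 .
$$
By Lemma \ref{L1} no term is positive, so all terms vanish. The equality case of that lemma shows that every $k$ with $P_{ik}>0$ is again a maximizer of $v$. By irreducibility all indices are maximizers, which contradicts $r>0$.

Finally, at any equilibrium $x$ the ratios $F_i(x)/x_i$ are all equal, so $x=y^*$.
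\end{proof}

\begin{lem}\label{L3}
Let $\mathcal X$ be the set of continuous maps $x:[0,1]\to\rr^d_+$ such that $x(t)\ne0$ for $t>0$ and
$$
x(t)=\int_0^tF(x(s))\,ds,\qquad 0\le t\le1 .
$$
Then the only element of $\mathcal X$ is $x(t)=\lambda ty^*$.
\end{lem}

\begin{proof}
The elements of $\mathcal X$ are uniformly Lipschitz and satisfy $w(x(t))\ge H_{\min}t$. By the Arzel\`a--Ascoli theorem and dominated convergence, $\mathcal X$ is compact in the uniform norm. By homogeneity, if $x\in\mathcal X$ and $0<s\le1$, then $t\mapsto x(st)/s$ belongs to $\mathcal X$.

The coordinates of $x\in\mathcal X$ are non-decreasing. If $x_j(t)>0$ and $H^{ij}>0$, then $x_i(s)>0$ for all $s>t$. Since $x(t)\neq0$ for arbitrarily small $t$, irreducibility gives $x(t)\in(0,\infty)^d$ for all $t>0$.

Hence $x\mapsto\rho(x(1),y^*)$ is continuous on $\mathcal X$. Let $r$ be its maximum. By scaling, $\rho(x(t),y^*)\le r$ for all $x\in\mathcal X$ and $0<t\le1$. Suppose that $r>0$. Let $x$ attain the maximum, and take $i,j$ from Lemma \ref{L2} for the point $x(1)$. The function
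$$
t\mapsto\log\frac{x_i(t)y_j^*}{x_j(t)y_i^*}
$$
equals $r$ at $t=1$ and has a negative left derivative there. So it exceeds $r$ just before $1$, which is impossible. Thus $r=0$, and every $x\in\mathcal X$ satisfies $x'=F(y^*)=\lambda y^*$.
\end{proof}

\begin{lem}\label{L4}
For every $\delta>0$ there is $\eta>0$ with the following property. If $n\ge1/\eta$ and $Y_0,\dots,Y_n$ are any points of $\rr^d_+\setminus\{0\}$ with
$$
\max_{k\le n}\Big\|Y_k-\sum_{j<k}F(Y_j)\Big\|\le\eta n,
$$
then $\|Y_n/n-\lambda y^*\|\le\delta$.
\end{lem}

\begin{proof}
Otherwise there are counterexamples $(Y^{(l)}_k)_{k\le n_l}$ with $\eta=1/l$ and $n_l\ge l$. The functions
$$
x^{(l)}(t)=\int_0^tF\big(Y^{(l)}_{\lfloor n_ls\rfloor}\big)\,ds
$$
are uniformly Lipschitz. Along a subsequence they converge uniformly to some $x$ with $w(x(t))\ge H_{\min}t$. The hypothesis gives $Y^{(l)}_{\lfloor n_lt\rfloor}/n_l\to x(t)$ for every $t$. By homogeneity and dominated convergence, $x\in\mathcal X$. Lemma \ref{L3} then yields $Y^{(l)}_{n_l}/n_l\to\lambda y^*$, a contradiction.
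\end{proof}

For $\gamma\in(0,1)$ with $\gamma\ne1/2$, and $m\ge1$, put
$$
\varphi_m(k)=
\begin{cases}
m^\gamma\max\{k,m\}^{1-\gamma},&\gamma<1/2,\\
\max\{m^\gamma k^{1-\gamma},\,k\},&\gamma>1/2.
\end{cases}
$$

\begin{lem}\label{L5}
Let $(N_k)$ be a real martingale with $N_0=0$ and increments bounded by $1$. Then for all $\eta>0$ and $m\ge1$,
$$
\pp\big(|N_k|>\eta\varphi_m(k)\text{ for some }k\big)\le C_\gamma e^{-\eta^2m/4},
$$
where $C_\gamma$ depends only on $\gamma$.
\end{lem}

\begin{proof}
We may assume that $x=\eta^2m\ge1$. For $j\in\mathbb Z$, apply Proposition \ref{azuma} on the block $2^jm<k\le2^{j+1}m$. The boundary $\eta m^\gamma k^{1-\gamma}$ is crossed there with probability at most $2\exp(-x2^{j(1-2\gamma)}/4)$, and the boundary $\eta k$ with probability at most $2\exp(-x2^j/4)$.

For $\gamma<1/2$, sum the first bound over $j\ge0$ and add $2e^{-x/2}$ for the range $k\le m$. For $\gamma>1/2$, sum the first bound over $j<0$ and the second over $j\ge0$. Both totals are at most $C_\gamma e^{-x/4}$.
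\end{proof}

The last lemma is stated under the assumptions of \eqref{up}. If $\sigma\ge1/2$, put $(\bar\sigma,\bar\nu)=(\sigma,\nu)$. Otherwise fix $\bar\sigma\in(\sigma,1/2)$ and put $\bar\nu=0$. Let
$$
\mu=1-\bar\sigma,\qquad g(r)=r^{-\mu}(1+\log r)^{\bar\nu},\qquad \Phi(r)=e^{(B-I)\log r}.
$$
The Jordan form of $B$ gives $\|\Phi(r)\|\le Cg(r)$ for $r\ge1$. Also
\begin{equation}\label{gk}
g(n/k)\le(k/m)^\mu g(n/m),\qquad m\le k\le n .
\end{equation}
Fix $\gamma$ with $\mu/2<\gamma<\min\{1/2,\mu\}$, let $b=\frac12\min_ip_i(y^*)$, and write
$$
\xi_n=\frac{Y_n}{n}-\lambda y^*,\qquad W_{m,n}=\sum_{k=m+1}^n\frac1k\,\Phi(n/k)H\Delta M_k .
$$

\begin{lem}\label{L6}
There are $\eta,m_0,C_0>0$ such that the following holds for $m_0\le m\le n$. For every sequence of draws in the event
$$
A_{m,n}=\big\{\|M_k\|\le\eta\varphi_m(k)\text{ for all }k\le n\big\},
$$
we have $\min_ip_i(Y_k)\ge b$ for $m\le k\le n$, and
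$$
\|\xi_n-W_{m,n}\|\le C_0\,g(n/m).
$$
\end{lem}

\begin{proof}
The vectors $\xi_k$ are bounded, and $F$ is bounded. By Taylor's formula, $F(Y_k)=\lambda y^*+B\xi_k+R_k$ with $\|R_k\|\le C\|\xi_k\|^2$. So \eqref{dec} becomes
\begin{equation}\label{xi}
\xi_{k+1}=\xi_k+\frac{(B-I)\xi_k+R_k+H\Delta M_{k+1}}{k+1}.
\end{equation}

Let $\delta>0$ be small, and work on $A_{m,n}$. For $m\le k\le n$ we have $\max_{j\le k}\|Y_0+HM_j\|\le\|Y_0\|+\|H\|\eta k$. If $\eta\le1$ is small and $m_0$ is large, Lemma \ref{L4} gives $\|\xi_k\|\le\delta$ for these $k$. This proves the first claim.

Choose $\gamma<\gamma_1<\gamma_2<1-\sigma$. There is a Euclidean norm $|\cdot|$, adapted to the Jordan form of $B$, such that $|x+t(B-I)x|\le(1-\gamma_2t)|x|$ for all $x$ and all small $t\ge0$. By \eqref{xi}, the vectors $\zeta_k=\xi_k-HM_k/k$ satisfy
$$
\zeta_{k+1}=\zeta_k+\frac{(B-I)\zeta_k+BHM_k/k+R_k}{k+1}.
$$
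For $m\le k\le n$ we have $\|M_k\|/k\le(m/k)^\gamma$ and $|R_k|\le C\delta\big(|\zeta_k|+(m/k)^\gamma\big)$. If $C\delta\le\gamma_2-\gamma_1$ and $m_0$ is large, it follows that
$$
|\zeta_{k+1}|\le\Big(1-\frac{\gamma_1}{k+1}\Big)|\zeta_k|+\frac{C}{k+1}\Big(\frac mk\Big)^\gamma .
$$
Since $\gamma_1>\gamma$ and $(k/(k+1))^\gamma\ge1-\gamma/k$, induction gives $|\zeta_k|\le C(m/k)^\gamma$ with a larger $C$. Hence $\|\xi_k\|\le C(m/k)^\gamma$ for $m\le k\le n$.

Next, $\Phi((k+1)/k)=I+(B-I)/(k+1)+O(k^{-2})$. So \eqref{xi} can be written as
$$
\xi_{k+1}=\Phi\Big(\frac{k+1}k\Big)\xi_k+\frac{H\Delta M_{k+1}+R_k'}{k+1},
$$
where $\|R_k'\|\le C(\|\xi_k\|^2+\|\xi_k\|/k)\le C(m/k)^{2\gamma}$. Iterating and using \eqref{gk}, we obtain
$$
\|\xi_n-W_{m,n}\|\le Cg(n/m)\Big(1+\sum_{k>m}\frac1k\Big(\frac mk\Big)^{2\gamma-\mu}\Big).
$$
The sum is bounded uniformly in $m$, because $2\gamma>\mu$.
\end{proof}

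\begin{proof}[{\bf Proof of Theorems \ref{main} and \ref{sathm}}]
Uniqueness is part of Lemma \ref{L2}. For the process \eqref{sa} we have
$$
Y_k-\sum_{j<k}F(Y_j)=Y_0+\sum_{j\le k}U_j .
$$
If $\sum_{j\le k}U_j=o(k)$, the maximum of the norm of this vector over $k\le n$ is $o(n)$. So Lemma \ref{L4} gives Theorem \ref{sathm}(1).

For part (2), choose $\delta$ so that $\|Y_n/n-\lambda y^*\|\le\delta$ implies $\|Z_n-y^*\|\le\eps$, and take $\eta$ from Lemma \ref{L4}. For large $n$ we have $\|Y_0\|+\sum_{j<n}\delta_j\le\eta n/2$. Apply Proposition \ref{azuma} to each coordinate of the martingale $\sum_{j\le k}\big(U_j-\ee(U_j\mid\FF_{j-1})\big)$. For large $n$ this gives
$$
\pp\big(\|Z_n-y^*\|>\eps\big)\le2d\exp\Big(-\frac{\eta^2n}{32K_u^2}\Big).
$$
Summing over all times $k\ge n$ and enlarging $C$, we get \eqref{ldi}. By \eqref{dec}, Theorem \ref{main} is the case $U_n=H\Delta M_n$.
\end{proof}

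\begin{proof}[{\bf Proof of Theorem \ref{sharp}}]
{\bf (1).} Let $\qq$ be the law under which the draws are independent with distribution $p(y)$. Then $\qq$-a.s. $Y_n/n\to F(y)$, and so $Z_n\to y$. The log-likelihood ratio on $\FF_n$ is
$$
L_n=\sum_{k<n}\log\frac{\langle p(y),X_{k+1}\rangle}{\langle p(Z_k),X_{k+1}\rangle}.
$$
Its terms are finite and tend to zero $\qq$-a.s. Therefore, for every $\delta>0$ and all large $n$,
$$
\pp\big(\|Z_n-y\|\le\eps\big)\ge e^{-\delta n}\,\qq\big(\|Z_n-y\|\le\eps,\ L_n\le\delta n\big)\ge\tfrac12e^{-\delta n}.
$$
If there are two equilibria, any $y^*$ is at distance more than $2\eps$ from one of them when $\eps$ is small. This gives the second assertion.

{\bf (2).} After relabeling the colors, there are $y\in\cS^\circ$ and $\tau_0\in(0,\tau_1)$ such that, with $t=y_1$,
$$
\kappa_0:=(1-t)\alpha(t)+t\alpha(y_2)>1/\tau_0 .
$$
Put $u=(0,y_2,\dots,y_d)/(1-t)$. Let $H$ have first column $a_1e_1+b_1u$ and second column $a_2e_1+b_2u$, where $a_1,a_2,b_1,b_2>0$. Let every further column be $\delta$ times the second. Then $F$ takes values in the span of $e_1$ and $u$. For $0<s<1$, the point $se_1+(1-s)u$ is an equilibrium if and only if
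$$
\Gamma(s):=\log\frac{a_1f(s)+a_2\bar f(s)}{b_1f(s)+b_2\bar f(s)}-\log\frac s{1-s}=0,
$$
where $\bar f(s)=f((1-s)u_2)+\delta\sum_{k\ge3}f((1-s)u_k)$. The first logarithm is bounded, so $\Gamma(0+)=+\infty$ and $\Gamma(1-)=-\infty$.

First take $\delta=0$ and
\begin{align*}
a_1&=\frac{(1+\tau_0)t}{f(t)},& b_1&=\frac{(1-\tau_0)(1-t)}{f(t)},\\
a_2&=\frac{(1-\tau_0)t}{f(y_2)},& b_2&=\frac{(1+\tau_0)(1-t)}{f(y_2)} .
\end{align*}
Then $\Gamma(t)=0$ and
$$
\Gamma'(t)=\tau_0\Big(\frac{\alpha(t)}t+\frac{\alpha(y_2)}{1-t}\Big)-\frac1{t(1-t)}=\frac{\tau_0\kappa_0-1}{t(1-t)}>0 .
$$
So there are $s_-<t<s_+$ with $\Gamma(s_-)<0<\Gamma(s_+)$.

These two inequalities survive a small change of the parameters. We may thus assume that $a_1,a_2,b_1,b_2,\delta,u_2,\dots,u_d$ are positive rationals, with $w(u)=1$ and $a_1+b_1\ne a_2+b_2$. Then $H$ is positive and unbalanced, and $\Gamma$ has at least three zeros. Moreover $\Lambda=a_1b_2/(a_2b_1)$ is close to $(1+\tau_0)^2/(1-\tau_0)^2$. Hence $\tau(H)$ is close to $\tau_0$, and $\tau(H)<\tau_1$. Multiplying $H$ by a common denominator changes neither $\tau(H)$ nor the equilibria.

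The final equivalence follows from (1), (2) and Theorem \ref{main}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{order}}]
{\bf Step 1: stability.} Suppose that $\kappa\tau(H)\le1$. For $\xi\in\rr^d$ write $\xi/y^*=(\xi_i/y_i^*)_i$. Apply \eqref{contr} to $\lambda y^*+s\xi$ and $\lambda y^*$, divide by $s$, and let $s\downarrow0$. This gives
$$
\osc(B\xi/y^*)\le\kappa\tau(H)\osc(\xi/y^*).
$$
This seminorm is a norm on $\rr^d/\rr y^*$, and $By^*=0$. So the spectral radius of $B$ is at most $\kappa\tau(H)$.

It remains to exclude the eigenvalue $1$ when $\kappa=\tau(H)=1$. Suppose that $B\xi=\xi$ for a real $\xi\ne0$. Then $v=\xi/y^*$ is not constant. Take $q$ as in Lemma \ref{L1}(a) with $z=y^*$. Differentiating $F$, we find
$$
v_i=(B\xi)_i/y_i^*=\sum_kP_{ik}q_k-\langle p(y^*),q\rangle .
$$
If $i$ maximizes and $j$ minimizes $v$, then $\osc(v)=\sum_{k,l}P_{ik}P_{jl}(q_k-q_l)$. By Lemma \ref{L1}, every $k$ with $P_{ik}>0$ maximizes $v$. Irreducibility makes $v$ constant, a contradiction.

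{\bf Step 2: the scales.} For small $\eps$, let $r_\eps$ be the largest solution of $g(r)=\eps$. Then $r_\eps\asymp(\eps^{-1}\log^{\bar\nu}(1/\eps))^{1/\mu}$. Put $V(r)=\int_1^rg(s)^2\,ds$. For $r\ge2$,
$$
V(r)\asymp
\begin{cases}
1,&\sigma<1/2,\\
\log^{2\nu+1}r,&\sigma=1/2,\\
rg(r)^2,&\sigma>1/2.
\end{cases}
$$
In all three cases it follows that
\begin{equation}\label{scales}
\psi(\eps)\asymp\frac{\eps^2}{V(r_\eps)},\qquad r_\eps\psi(\eps)\le C .
\end{equation}
Moreover, $r_\eps\psi(\eps)\to0$ as $\eps\to0$ if $\sigma=1/2$, and $r_\eps\psi(\eps)\asymp1$ if $\sigma>1/2$. Comparison with an integral gives
\begin{equation}\label{sumint}
\sum_{k=m'+1}^n\frac{g(n/k)^2}{k^2}\asymp\frac{V(n/m')}{n},\qquad1\le m'\le n/2 .
\end{equation}

In proving either \eqref{up} or \eqref{low}, we may assume that $n\psi(\eps)$ exceeds any given constant. Set $m=\lfloor n/r_\eps\rfloor$. By \eqref{scales},
$$
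m\ge cn\psi(\eps)\ge m_0,\qquad r_\eps\le n/m\le2r_\eps,\qquad c\eps\le g(n/m)\le\eps .
$$
Let $\Pi x=x-w(x)y^*$. Then
\begin{equation}\label{proj}
\Pi\xi_n=\frac{T_n}{n}(Z_n-y^*),\qquad H_{\min}\le\frac{T_n}n\le C .
\end{equation}

{\bf Step 3: the upper bound.} By Lemma \ref{L5},
$$
\pp(A_{m,2n}^c)\le Ce^{-cm}\le Ce^{-cn\psi(\eps)} .
$$
On $A_{m,2n}$, Lemma \ref{L6} gives $\|\xi_{n'}\|\le\|W_{m,n'}\|+C_0\eps$ for $n\le n'\le2n$. Write
$$
W_{m,n'}=\Phi(n'/n)\sum_{k=m+1}^{n'}\frac1k\Phi(n/k)H\Delta M_k .
$$
The first factor is bounded, and the sum is a martingale in $n'$. By \eqref{sumint}, the squares of the bounds on its increments up to time $2n$ add up to at most $CV(r_\eps)/n$. Proposition \ref{azuma}, \eqref{scales} and \eqref{proj} now yield a constant $C_1$ with
$$
\pp\Big(\max_{n\le n'\le2n}\|Z_{n'}-y^*\|>C_1\eps\Big)\le Ce^{-cn\psi(\eps)} .
$$
Apply this with $2^jn$ in place of $n$ and sum over $j\ge0$. Since $\psi(\eps/C_1)\asymp\psi(\eps)$, we obtain \eqref{up}.

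{\bf Step 4: a perturbation of the drawing probabilities.} Let $H$ have rank at least two. Put $\mathcal T=\{u:w(u)=0\}$, and let $G(r)$ be the restriction of $\Pi\Phi(r)H$ to $\mathcal T$.

We have $\rr^d=\mathcal T\oplus\rr p(y^*)$ and $Hp(y^*)=\lambda y^*$. So $H\mathcal T$ is not contained in $\rr y^*=\ker\Pi$. The matrix $\Phi(r)$ is invertible and preserves this line, whence $G(r)\ne0$. By continuity, $\|G(r)\|\ge cg(r)$ for $1\le r\le3$.

If $\sigma\ge1/2$, this bound holds for all $r\ge1$. To see it, let $\mathcal E$ be the real generalized eigenspace of $B$ for the eigenvalues with real part $\sigma$. These eigenvalues are nonzero, and the Jacobian of $p$ takes values in $\mathcal T$. Hence $\mathcal E\subset B\rr^d\subset H\mathcal T$ and $y^*\notin\mathcal E$. Thus $\Pi$ is injective on the $\Phi(r)$-invariant space $\mathcal E$, and $\|G(r)\|\ge c\|\Phi(r)|_{\mathcal E}\|\ge cg(r)$.

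Let $\ell$ be a large integer, to be fixed before $\eps_0$. Put
$$
m_1=\begin{cases}\lfloor n/2\rfloor,&\sigma<1/2,\\ m,&\sigma=1/2,\\ \ell m,&\sigma>1/2,\end{cases}
\qquad\quad v=\sum_{k=m_1+1}^n\frac{g(n/k)^2}{k^2}.
$$
For $m_1<k\le n$, choose an index $i_k$ and $u_k^0\in\mathcal T$ with $\|u_k^0\|=1$ and $(G(n/k)u_k^0)_{i_k}\ge cg(n/k)$. There is an index $i$ such that the terms with $i_k=i$ contribute at least $v/d$ to $v$. For these $k$ set
$$
u_k=\frac{C_2\eps}{v}\,\frac{g(n/k)}{k}\,u_k^0,
$$
and set $u_k=0$ for all other $k$. We choose $C_2$, independently of $\ell$, so large that
\begin{equation}\label{push}
\sum_k\frac1k\big(G(n/k)u_k\big)_i\ge\Big(2+C_0\|\Pi\|+\sup_{j\ge1}\frac{T_j}j\Big)\eps
\end{equation}
for all sequences of draws.

Let $\eta'=\min\{\eta/4,b\}$. We claim that, for suitable $\ell$ and $\eps_0$,
\begin{equation}\label{small}
\|u_k\|\le\eta'(m/k)^\gamma,\qquad\sum_k\|u_k\|^2\le Cn\psi(\eps).
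\end{equation}
We always have $\sum_k\|u_k\|^2\le C_2^2\eps^2/v$. Also, by \eqref{gk},
$$
\|u_k\|\le\frac{C_2\eps^2}{mv}\Big(\frac mk\Big)^{\bar\sigma}.
$$

{\it Case $\sigma<1/2$.} Here $v\asymp1/n$, and $\|u_k\|\le C\eps$ directly from the definition. On the other hand $(m/k)^\gamma\ge c\eps^{\gamma/\mu}$, and $\gamma<\mu$. So \eqref{small} holds for small $\eps$.

{\it Case $\sigma=1/2$.} By \eqref{scales} and \eqref{sumint}, $\eps^2/v\asymp n\psi(\eps)$. Hence $\eps^2/(mv)\asymp r_\eps\psi(\eps)\to0$. Since $\gamma<1/2$, \eqref{small} holds for small $\eps$.

{\it Case $\sigma>1/2$.} If $r_\eps\ge4\ell^2$, then \eqref{sumint} gives $v\asymp\ell^{1-2\sigma}\eps^2/m$, with constants independent of $\ell$. For $k>\ell m$ we get
$$
\|u_k\|\le C\ell^{2\sigma-1}(m/k)^\sigma\le C\ell^{\sigma+\gamma-1}(m/k)^\gamma .
$$
As $\sigma+\gamma<1$, a large $\ell$ gives the first bound in \eqref{small}. With this $\ell$ fixed, the second follows from $m\asymp n\psi(\eps)$.

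{\bf Step 5: the lower bound.} Put $\tilde u_k=u_k$ if $\min_jp_j(Y_{k-1})\ge b$, and $\tilde u_k=0$ otherwise. Let $\qq$ be the law under which $X_k$ has conditional distribution $p(Y_{k-1})+\tilde u_k$. Relative entropy is bounded by the $\chi^2$-divergence. So the chain rule and \eqref{small} give, on $\FF_n$,
$$
D(\qq\,\|\,\pp)\le\frac db\sum_k\|u_k\|^2\le Cn\psi(\eps).
$$

Under $\qq$, the process $\tilde M_k=M_k-\sum_{j\le k}\tilde u_j$ is a martingale with increments bounded by $1$. By \eqref{small}, $\|\sum_{j\le k}\tilde u_j\|\le\frac\eta2\varphi_m(k)$. Lemma \ref{L5} therefore gives $\qq(A_{m,n}^c)\le Ce^{-cm}\le1/4$.

Define $\tilde W_{m,n}$ as $W_{m,n}$, with $\tilde M$ in place of $M$. By \eqref{scales} and \eqref{sumint}, the $\qq$-variance of $(\Pi\tilde W_{m,n})_i$ is at most $C\eps^2/(n\psi(\eps))$. Hence $\qq(|(\Pi\tilde W_{m,n})_i|>\eps)\le1/4$.

On $A_{m,n}$, Lemma \ref{L6} shows that $\tilde u_k=u_k$ for all $k\le n$, and that
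$$
(\Pi\xi_n)_i\ge\sum_k\frac1k\big(G(n/k)u_k\big)_i+(\Pi\tilde W_{m,n})_i-C_0\|\Pi\|\eps .
$$
By \eqref{push} and \eqref{proj}, the event $E=\{\|Z_n-y^*\|>\eps\}$ thus has $\qq(E)\ge1/2$. The standard inequality
$$
D(\qq\,\|\,\pp)\ge\qq(E)\log\frac1{\pp(E)}-\log2
$$
now gives \eqref{low}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{free}}]
In this proof all constants depend only on $K$ and $\theta$.

{\bf Step 1: a pathwise inequality.} Since $\lambda y^*$ is a convex combination of the columns of $H$, we have $y_i^*/y_j^*\le K$. For $x\in\rr^d$ put
$$
\hat x_i=\frac{x_i}{\beta y_i^*},\qquad\beta=\min_{k,l}\frac{H^{kl}}{y_k^*}.
$$
With $L=K^2$, this rescaling sends the columns of $H$ into $[1,L]^d$, and $\|\hat Y_0\|\le L$.

For positive $x$ let $D(x)=\osc(x)/\min_ix_i$, so that $D(\hat x)=e^{\rho(x,y^*)}-1$. The numbers $1$ and $Z_n^i/y_i^*$ both lie between the smallest and the largest coordinate of $Z_n/y^*$. Hence
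$$
\max_i\big|Z_n^i/y_i^*-1\big|\le D(\hat Y_n).
$$
Let $a_k\in[1,L]^d$ be the rescaling of $F(Y_k)$. By \eqref{contr} and the inequality $e^{\theta r}-1\le\theta(e^r-1)$, we have $D(a_k)\le\theta D(\hat Y_k)$. Define
$$
s_k=\min_ia_k^i,\qquad S_k=\sum_{j<k}s_j,\qquad O_k=\osc\Big(\sum_{j<k}a_j\Big),\qquad N_k=\hat Y_k-\sum_{j<k}a_j .
$$
Then $N_k-\hat Y_0$ is a martingale with increments bounded by $L$. For $k\ge1$ we have $k\le S_k\le Lk$, $O_k\le Lk$ and $\min_i\hat Y_k^i\ge\max\{k,S_k-\|N_k\|\}$. It follows that
$$
D(\hat Y_k)\le\frac{O_k+2\|N_k\|}{\min_i\hat Y^i_k}\le\frac{O_k}{S_k}+(L+2)\frac{\|N_k\|}k ,
$$
and therefore
$$
O_{k+1}\le O_k+s_kD(a_k)\le\Big(1+\theta\frac{s_k}{S_k}\Big)O_k+L(L+2)\frac{\|N_k\|}k .
$$
The inequality $x\le\log(1+x)+x^2/2$ gives
$$
\sum_{j=k}^{n-1}\frac{s_j}{S_j}\le\log\frac{S_n}{S_k}+L^2\le\log\frac nk+C .
$$
So $\prod_{j=k}^{n-1}(1+\theta s_j/S_j)\le C(n/k)^\theta$. Iterating the recursion from any time $m$ with $1\le m\le n'$, we obtain
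\begin{equation}\label{path}
D(\hat Y_{n'})\le C\bigg[\Big(\frac m{n'}\Big)^{1-\theta}+\frac{\|N_{n'}\|}{n'}+\sum_{k=m}^{n'-1}\frac1k\Big(\frac k{n'}\Big)^{1-\theta}\frac{\|N_k\|}k\bigg].
\end{equation}

{\bf Step 2: the probability estimate.} We may assume that $n\eps^{\max\{2,1/(1-\theta)\}}\ge1$.

If $\theta>1/2$, choose $\gamma\in(1-\theta,1/2)$ and $m=\lceil n\eps^{1/(1-\theta)}\rceil$. Apply Lemma \ref{L5} with $\eta=1$ to each coordinate of $(N_k-\hat Y_0)/L$. Outside an event of probability $Cde^{-m/4}$, we get $\|N_k\|/k\le2L(m/k)^\gamma$ for all $k\ge m$. Then \eqref{path} gives $D(\hat Y_{n'})\le C(m/n')^{1-\theta}\le C\eps$ for all $n'\ge n$.

If $\theta<1/2$, choose $\gamma\in(1/2,1-\theta)$, and apply Lemma \ref{L5} with the boundary $\eps\varphi_n$. Note that $\eps n^\gamma\ge1$. Outside an event of probability $Cde^{-n\eps^2/4}$, we get $\|N_k\|/k\le2L\eps(n'/k)^\gamma$ whenever $n'\ge n$ and $1\le k\le n'$. Since $n^{\theta-1}\le n^{-1/2}\le\eps$, the bound \eqref{path} with $m=1$ gives $D(\hat Y_{n'})\le C\eps$ for all $n'\ge n$.

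In both cases, replacing $\eps$ by $\eps/C$ completes the proof.
\end{proof}

\end{document}
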